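\documentclass{article}
\usepackage[height=9in,width=6.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hd}{\hat{\partial}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Matrix Bingham Distribution: Normalisation and\\ Maximum-Likelihood Estimation up to an Absolute Constant}
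\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix Bingham distribution models random $k$-dimensional subspaces of $\reals^p$. The Watson distribution is the special case of a random line with a single concentration parameter. Likelihood inference is obstructed by the normalising constant, Kummer's function ${}_1F_1(k/2;p/2;A)$ of a matrix argument. We give an elementary formula that equals this function up to a factor bounded above and below by absolute constants. The bounds hold for every dimension $p$, every rank $k$ and every symmetric matrix $A$. Two dimension-free results on estimation follow. Maximising the formula in place of the likelihood gives a distribution within bounded Kullback--Leibler divergence of the maximum-likelihood fit, whatever the data. The matrix analogue of the Kummer ratio, which has trace $k$, is given explicitly up to a bounded error in trace norm. The complex case is covered too. The proof is a maximum principle that uses only the differential equation attached to an extreme eigenvalue of $A$.
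\end{abstract}

\section{Introduction}
A density on a curved space takes one line to write down, provided that nobody asks for the constant in front. Maximum-likelihood estimation does ask for it. For the Watson distribution the constant is Kummer's confluent hypergeometric function, and the estimate is the inverse of its logarithmic derivative. \citet{SK} enclosed this inverse between closed-form bounds that hold in all dimensions and at all concentrations.

The Watson model describes one axis with one concentration. If we allow a concentration for each direction we get the Bingham distribution. If we also let the observations be $k$-dimensional subspaces we get the matrix Bingham distribution on the Grassmannian \citep{chikuse}. This paper asks whether explicit formulae with guarantees at all parameter values still exist in that generality. There are three reasons to want them: (i) this is the basic exponential family for subspace data; (ii) distributions of this type arise as posteriors in low-rank models \citep{hoff}; and (iii) the same special function governs classical problems of multivariate analysis \citep{muirhead}.

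We show that such formulae exist. When the concentrations are of order $p$, the logarithm of the normalising constant varies on the scale $k(p-k)$. Theorem~\ref{thm:main} determines it with an error that is bounded independently of $p$, of $k$ and of the concentrations. The concentrations may coincide, form clusters, or lie on arbitrarily many different scales.

\subsection{Related Work}
For $k=1$, besides \citet{SK}, there is the saddlepoint approximation of \citet{KW}. \citet{WZZ} recently obtained expansions that are uniform as several concentrations diverge, with constants depending on $p$. They also show how the model then degenerates to one of lower dimension. Lemma~\ref{lem:infinity} is a qualitative statement of this kind for all $k$.

For general $k$ one has Laplace and saddlepoint approximations \citep{BW,KPW}, truncated zonal series \citep{KE}, and numerical integration of differential equations \citep{HNTT}. We know of no error bound for the closed-form approximations that is uniform in $p$ and $k$. The closest rigorous result is due to \citet{BR}, who bound the remainder of the zonal series explicitly. Their asymptotics assume that the parameter has Frobenius norm $O(p^{r/2})$ with $r<1$, which excludes concentrations of order $p$. At that order, with $k$ proportional to $p$, the theory of spherical integrals \citep{matytsin,GZ} gives the logarithm of the constant up to $o(p^2)$, as the value of a variational problem.

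Several ingredients of our formula have counterparts in mathematical physics. Solving the differential equations of a matrix integral to leading order by a square-root ansatz goes back to \citet{BG}. Equations~\eqref{eq:z} are the gap and number equations of the BCS pairing model, and the points $\zeta_l$ below occur in its large-size expansion \citep{richardson}. Our correction terms are modelled on the expansion of $\beta$-ensembles \citep{CE,BoG}. The use of interlacing sequences follows \citet{kerov}, and the computation in Lemma~\ref{lem:residual} was suggested by the link between such equations and Loewner flows \citep{cardy}. None of these works is needed in the proofs. What we claim as new is the complete formula, in particular for real data, with an error that is bounded on the whole parameter space. The technical arguments are collected in the appendix.

\section{Background}
We treat real and complex data together, with $\theta=\half$ in the real case and $\theta=1$ in the complex case. Let $1\le k\le p-1$, and identify a $k$-dimensional subspace with its $p\times p$ orthogonal projection $P$. For a self-adjoint matrix $A$, the matrix Bingham distribution $\cB_A$ has density $e^{\tr AP}/M$ with respect to the uniform probability measure $dP$, where
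\begin{equation}
M=M(\kappa)=\int e^{\tr AP}\,dP={}_1F_1(\theta k;\theta p;A).
\end{equation}
This depends only on the eigenvalues $\kappa=(\kappa_1,\dots,\kappa_p)$ of $A$, which we call the \emph{concentrations}. Adding a constant to all of them does not change $\cB_A$. The Watson distribution is the real case with $k=1$ and $A$ of rank one.

\subsection{Maximum Likelihood Estimation}
Let $P_1,\dots,P_n$ be observations, with scatter matrix $S=n^{-1}\sum_iP_i=U\diag(r)U^*$. We assume $0<r_j<1$ for all $j$, which is the condition for a maximum-likelihood estimate to exist. The estimate solves $\Ex_AP=S$. Since $\Ex_AP$ is diagonal when $A$ is, we may take $A=U\diag(\kappa)U^*$, and we then write $\cB_\kappa$ for $\cB_A$. The log-likelihood per observation is
\[
\ell(\kappa)=\kappa\cdot r-\log M(\kappa).
\]
Modulo constant shifts of $\kappa$, it is strictly concave and tends to $-\infty$ at infinity. Its maximiser $\hat\kappa$ solves the following problem.
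\begin{center}
\fbox{\begin{minipage}{0.8\linewidth}
\begin{equation}\label{eq:problem}
\text{Find $\kappa\in\reals^p$ with}\quad \frac{\nabla M(\kappa)}{M(\kappa)}=r,\qquad 0<r_j<1,\quad \sum\nolimits_jr_j=k.
\end{equation}
\end{minipage}}
\end{center}
We call $\nabla M/M$ the \emph{Kummer ratio}. Its entries are the eigenvalues of $\Ex_AP$. As in any exponential family, the loss from using $\kappa$ in place of $\hat\kappa$ is a Kullback--Leibler divergence:
\begin{equation}\label{eq:kl}
\ell(\hat\kappa)-\ell(\kappa)=\mathrm{KL}(\cB_{\hat\kappa}\,\|\,\cB_\kappa).
\end{equation}

\section{Solving for the Concentrations}
We first approximate $M$, then the Kummer ratio, and finally the solution of~\eqref{eq:problem}.

\subsection{Existence and Uniqueness of an Auxiliary Point}
Everything is expressed through one point $z=\mu+\ii\Delta$ of the upper half-plane, defined by
\begin{equation}\label{eq:z}
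\sum_{j=1}^p\frac{\theta}{|z-\kappa_j|}=1,\qquad\sum_{j=1}^p\frac{\kappa_j-\mu}{|z-\kappa_j|}=2k+1-p.
\end{equation}
\begin{theorem}
For every $\kappa\in\reals^p$, system~\eqref{eq:z} has exactly one solution with $\Delta>0$. It is real-analytic in $\kappa$, and $\theta\le\Delta\le\theta p$.
\end{theorem}
\begin{proof}
See Lemma~\ref{lem:z}, whose proof also shows that two nested bisections find $z$.
\end{proof}
A leading-order calculation would suggest $2k-p$ on the right of~\eqref{eq:z}. With that choice $z$ falls onto the real axis when the $k$ largest concentrations separate from the others, and the correction terms become singular. The extra $1$ prevents this.

\subsection{Bounds on the Kummer Function}
Put $b=k-p/2$ and
\[
E(x)=\sqrt{(x-\mu)^2+\Delta^2},\qquad u(x)=\arsinh\frac{x-\mu}{\Delta},\qquad N=\Delta^2\,\Bigl|\sum_j\frac{z-\kappa_j}{|z-\kappa_j|^3}\Bigr|.
\]
Write $E_j=E(\kappa_j)$ and $u_j=u(\kappa_j)$. The weights $q_j=\theta/E_j$ are positive and sum to one. Hence there are real numbers $\zeta_1,\dots,\zeta_{p-1}$, weakly interlacing the $\kappa_j$, such that
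\begin{equation}\label{eq:g}
g(x):=\sum_j\frac{q_j}{x-\kappa_j}=\frac{\prod_l(x-\zeta_l)}{\prod_j(x-\kappa_j)}.
\end{equation}
Let $v_l=u(\zeta_l)$. In the real case define
\begin{equation}\label{eq:real}
\begin{split}
\Psi(\kappa)={}&b\mu+\frac{p-\Delta^2}{4}-\frac{k(p-k)}{2}\log\frac\Delta2+\frac12\sum_{l}(\Delta\cosh v_l+bv_l)\\
&-\frac12\sum_{l\le l'}\log\Bigl(2\cosh\frac{v_l+v_{l'}}{2}\Bigr)-\frac{1}{24}\log N,
\end{split}
\end{equation}
and in the complex case define
\begin{equation}\label{eq:complex}
\begin{split}
\Psi(\kappa)={}&b\mu-\frac{\Delta^2}{8}-k(p-k)\log\frac\Delta2+\sum_{j}\Bigl(\frac\Delta2\cosh u_j+bu_j\Bigr)\\
&-\frac12\sum_{i,j}\log\Bigl(2\cosh\frac{u_i+u_j}{2}\Bigr)-\frac{1}{12}\log N.
\end{split}
\end{equation}
Once $z$ and the $\zeta_l$ are known, either formula takes $O(p^2)$ operations. Finally let
\[
\Gamma_{p,k}=\prod_{j=1}^k\frac{\Gamma(\theta(p-k+j))}{\Gamma(\theta j)}.
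\]
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $p$, all $1\le k\le p-1$ and every self-adjoint $p\times p$ matrix $A$,
\[
e^{-C}\ \le\ \frac{{}_1F_1(\theta k;\theta p;A)}{\Gamma_{p,k}\,\exp\bigl(\half\tr A+\Psi(\kappa)\bigr)}\ \le\ e^{C}.
\]
\end{theorem}
The proof is in Section~\ref{app:proofs}. The function $M$ satisfies one differential equation for each eigenvalue. We show that $\Psi$ nearly satisfies the equation for the eigenvalue farthest from $z$. A maximum principle then compares the error with its limits as the eigenvalues spread out, and these limits are errors in lower dimension. Each dimension adds $O(p^{-5/4})$ to the error, and these increments are summable.

\subsection{Bounds on the Kummer Ratio and on the Estimate}
The Kummer ratio has a simpler approximation:
\begin{equation}
\rho_i(\kappa)=\frac12+\frac\theta2\sum_{j=1}^p\frac{\kappa_i+\kappa_j-2\mu}{E_j(E_i+E_j)}.
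\end{equation}
\begin{theorem}\label{thm:ratio}
There is an absolute constant $C'$ such that for all $p$, $k$ and $\kappa$,
\[
\sum_{i=1}^p\Bigl|\frac{\partial_iM(\kappa)}{M(\kappa)}-\rho_i(\kappa)\Bigr|\le C'.
\]
The map $\rho$ is the gradient of an explicit convex function. It is a bijection from $\reals^p$ modulo constant shifts onto $\{y\in(0,1)^p:\sum_jy_j=k+\half\}$.
\end{theorem}
This too is proved in Section~\ref{app:proofs}. The two theorems give two estimators.
\begin{theorem}\label{thm:mle}
Let $r$ be as in~\eqref{eq:problem}, and put $\tilde\ell(\kappa)=\sum_j\kappa_j(r_j-\half)-\Psi(\kappa)$.
\begin{enumerate}
\item The function $\tilde\ell$ attains its maximum, and every maximiser $\tilde\kappa$ satisfies
\[
\mathrm{KL}(\cB_{\hat\kappa}\,\|\,\cB_{\tilde\kappa})=\ell(\hat\kappa)-\ell(\tilde\kappa)\le2C.
\]
\item The set $\{\tilde\ell\ge\max\tilde\ell-2C\}$ contains $\hat\kappa$, and all its points satisfy $\mathrm{KL}(\cB_{\hat\kappa}\,\|\,\cB_{\kappa})\le4C$.
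\item The equations $\rho_j(\kappa)=r_j+\frac{1-r_j}{2(p-k)}$ have a solution $\check\kappa$, unique up to a shift. It is the exact maximum-likelihood estimate for a scatter matrix within $C'+\half$ of $S$ in trace norm.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $|\tilde\ell-\ell-\log\Gamma_{p,k}|\le C$. Also $\tilde\ell$ is continuous and shift-invariant. Parts 1 and 2 now follow from~\eqref{eq:kl}. In part 3 the right-hand sides lie in $(0,1)$, sum to $k+\half$, and differ from $r$ by $\half$ in the $\ell^1$ norm. Apply Theorem~\ref{thm:ratio}.
\end{proof}
Computing $\check\kappa$ is a smooth convex problem with an explicit Hessian. Its guarantee is informative when $k$ and $p-k$ are large. Part 1 concerns a global maximiser, and we do not claim that $\tilde\ell$ is concave.

\subsection{Precision at Some Limiting Points}
Our proof gives no numerical value for $C$. Table~\ref{tab} lists the logarithm of the ratio in Theorem~\ref{thm:main} in four real cases where it can be found exactly. The entries follow from~\eqref{eq:real} at $A=0$, Stirling's formula and Lemma~\ref{lem:infinity}. They suggest that the best constant is small, but they do not prove it.
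\begin{table}[ht]\small\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Case&Logarithm of the ratio&Value\\\hline
$A=0$, $k=1$, $p=2$&$\half\log\pi-\frac{13}{16}+\frac1{24}\log\frac32$&$-0.223$\\
$A=0$, $k=1$, $p\to\infty$&$\frac3{32}-\half\log2+\frac1{24}\log6$&$-0.178$\\
Watson, concentration $\to+\infty$, then $p\to\infty$&$-\frac5{32}+\frac1{24}\log2$&$-0.127$\\
Any $p$ and $k$, all eigenvalue gaps $\to\infty$&$-\frac3{16}$&$-0.188$\\\hline
\end{tabular}
\caption{The error of~\eqref{eq:real} in special cases.}\label{tab}
\end{table}

\section{Application to Mixture Modelling and to Largest Eigenvalues}
Consider a mixture of matrix Bingham distributions, and replace each normalising constant by its approximation. Every component density changes by a factor between $e^{-C}$ and $e^C$. The mixture log-likelihood per observation therefore changes by at most $C$, for any number of components and any parameters. In the EM algorithm, the posterior probabilities of the E-step are correct up to a factor $e^{2C}$. The M-step is problem~\eqref{eq:problem} for weighted scatter matrices, so Theorem~\ref{thm:mle} applies to it.

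Theorem~\ref{thm:main} also applies outside directional statistics. Appending zero eigenvalues does not change ${}_1F_1$, so the theorem covers real arguments of any size up to $p$. For example, let $\lambda_{\max}$ be the largest eigenvalue of a real $d\times d$ Wishart matrix with $n\ge d$ degrees of freedom and covariance $\Sigma\succ0$. With $\Gamma_d$ the multivariate gamma function, \citet[Section~9.7]{muirhead} gives
\[
\Pr(\lambda_{\max}<x)=\frac{\Gamma_d(\frac{d+1}2)}{\Gamma_d(\frac{n+d+1}2)}\det\bigl(\tfrac x2\Sigma^{-1}\bigr)^{n/2}\,{}_1F_1\bigl(\tfrac n2;\tfrac{n+d+1}2;-\tfrac x2\Sigma^{-1}\bigr).
\]
Taking $k=n$ and $p=n+d+1$, we obtain this probability up to an absolute constant factor, for every $\Sigma$ and however deep in the lower tail $x$ lies.

\section{Conclusions}
The normalising constant of the matrix Bingham distribution on the Grassmannian is elementary up to a bounded factor, uniformly in dimension, rank and parameter. Consequently the maximum-likelihood problem can be replaced by an explicit one at bounded cost. Two questions remain open: a good numerical value for $C$, and bounds on each individual gap $\hat\kappa_i-\hat\kappa_j$ as sharp as those known for the Watson distribution.

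\appendix
\section{Mathematical Details}
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. We write $f_j=f(\kappa_j)$, and $f[x,y]$, $f[x,y,y']$ for divided differences, extended by continuity. A prime on a function denotes its derivative in its argument. The symbol $\partial_j$ denotes the total derivative in $\kappa_j$, with $z$ and the $\zeta_l$ moving along. For the induction we also allow $k=0$, where $M=\Gamma_{p,0}=1$. Put
\[
F=\log M-\log\Gamma_{p,k}-\half\sum\nolimits_j\kappa_j,\qquad H=F-\Psi,\qquad W=p+\max_j\kappa_j-\min_j\kappa_j.
\]
Both $F$ and $\Psi$ are symmetric, and both increase by $bt$ when $t$ is added to all $\kappa_j$. So $H$ is symmetric and shift-invariant. Theorem~\ref{thm:main} says that $|H|\le C$.

\subsection{Two facts about the Kummer function}
Let $A=\diag(\kappa)$. Differentiate $(\re P_{ij})e^{\tr AP}$ along rotations of the $(i,j)$-plane and integrate against the invariant measure. This gives
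\[
\Ex_A(P_{ii}-P_{jj})=2(\kappa_i-\kappa_j)\,\Ex_A(\re P_{ij})^2=\theta^{-1}(\kappa_i-\kappa_j)\,\Ex_A|P_{ij}|^2.
\]
In the complex case the last step uses invariance under diagonal unitary matrices. Since $P^2=P$, we have $(P_{ii}-\half)^2+\sum_{j\ne i}|P_{ij}|^2=\frac14$. Taking expectations gives a form of Muirhead's differential equations: whenever $\kappa_i$ is a simple eigenvalue,
\begin{equation}\label{eq:pde}
\cD_i(F):=\partial_i^2F+(\partial_iF)^2+\theta\sum_{j\ne i}\frac{\partial_iF-\partial_jF}{\kappa_i-\kappa_j}-\frac14=0.
\end{equation}

Next, almost every $P$ equals $V^*V$ with $V=\bigl((I-XX^*)^{1/2},\,X\bigr)$, for a unique $k\times(p-k)$ matrix $X$ of operator norm less than one. We index the columns of $X$ by $j>k$. Under $dP$, the matrix $X$ has density $\Gamma_{p,k}\pi^{-\theta k(p-k)}\det(I-XX^*)^{\theta-1}$. Indeed, its law is invariant under rotations on both sides, and this density gives its squared singular values the Jacobi distribution of the principal angles \citep[Chapter~3]{forrester}. The constant is found by integrating one row at a time. Hence
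\begin{equation}\label{eq:gauss}
\frac{M}{\Gamma_{p,k}}=\frac{e^{\kappa_1+\dots+\kappa_k}}{\pi^{\theta k(p-k)}}\int_{\|X\|<1}e^{-\sum_{i\le k<j}(\kappa_i-\kappa_j)|X_{ij}|^2}\det(I-XX^*)^{\theta-1}\,dX.
\end{equation}

\subsection{The auxiliary point}
Let $s=E'=\tanh u$ and $\beta=b+\half$. Then~\eqref{eq:z} reads $\sum_j1/E_j=1/\theta$ and $\sum_js_j=2\beta$.
\begin{lemma}\label{lem:z}
For $0\le k\le p-1$ the solution $z$ exists, is unique and is real-analytic in $\kappa$. Moreover
\[
\theta\le\Delta\le\theta p,\qquad N\ge\tfrac23,\qquad\Delta/N\le2p^{2/3},\qquad W/4\le\max\nolimits_jE_j\le W.
\]
\end{lemma}
\begin{proof}
Put $\alpha_1=\sum_j(\kappa_j-\mu)E_j^{-3}$ and $\alpha_2=\Delta\sum_jE_j^{-3}>0$, so that $N=\Delta^2|\alpha_1+\ii\alpha_2|$. For fixed $\kappa$,
\[
d\sum\nolimits_jE_j^{-1}=\alpha_1\,d\mu-\alpha_2\,d\Delta,\qquad d\sum\nolimits_js_j=-\Delta(\alpha_2\,d\mu+\alpha_1\,d\Delta).
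\]
As $|2\beta|<p$, the second equation of~\eqref{eq:z} determines a unique $\mu$ for each $\Delta>0$. Along this curve $\sum_j1/E_j$ has derivative $-(\alpha_1^2+\alpha_2^2)/\alpha_2<0$. Let $\sigma_j=\Delta/E_j=(1-s_j^2)^{1/2}$ and $\sgn0=1$. On the curve $\sum_j(s_j-\sgn s_j)$ is an odd integer, so
\[
1\le\sum\nolimits_j(1-|s_j|)\le\sum\nolimits_j\sigma_j\le p.
\]
Thus $1/\Delta\le\sum_j1/E_j\le p/\Delta$. This gives existence, uniqueness and the bounds on $\Delta$. The Jacobian is nonsingular, which gives analyticity.

Next, $|s_j-\sgn s_j+\half s_j\sigma_j^2|=\half(1-|s_j|)^2(2+|s_j|)\le\sigma_j^3$. Summing over $j$ gives $1\le\half\Delta^2|\alpha_1|+\Delta^2\alpha_2\le\frac32N$. H\"older's inequality gives $N\ge\sum_j\sigma_j^3\ge\Delta^3/p^2$, whence $\Delta/N\le(p/N)^{2/3}\le2p^{2/3}$. Finally, $\min_jE_j\le\theta p\le\max_jE_j$, the $E_j$ differ by at most $W-p$, and $2\max_jE_j\ge W-p$.
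\end{proof}

\subsection{Some useful identities}
Write $\br f=\sum_jf(\kappa_j)-\sum_lf(\zeta_l)$. Then $\br1=1$, and by interlacing
\begin{equation}\label{eq:tv}
|\br f|\le\sup\nolimits_\reals|f|+(\text{total variation of $f$ on }\reals).
\end{equation}
Put $a=\theta-1$, $\delta=\Delta/2$ and
\begin{gather*}
\lambda(x,y)=\log\Bigl(2\cosh\frac{u(x)+u(y)}2\Bigr),\qquad\lambda_0(x)=\lambda(x,x),\qquad B=\br{\br\lambda},\\
m(x)=\sum\nolimits_jq_jE[x,\kappa_j],\qquad T(x)=\br{E[x,\cdot]},\qquad Y(x)=E(x)g(x)=m(x)+\sum\nolimits_j\frac\theta{x-\kappa_j},
\end{gather*}
where in $B$ the bracket is applied in both variables. Elementary calculation gives $u'=1/E$ and
\begin{gather}
E[x,y]=\frac{x+y-2\mu}{E(x)+E(y)}=\tanh\frac{u(x)+u(y)}2,\label{eq:Exy}\\
\frac{\partial\lambda}{\partial\mu}=-\frac12\Bigl(\frac{s(x)}{E(y)}+\frac{s(y)}{E(x)}\Bigr),\qquad
\Delta\frac{\partial\lambda}{\partial\Delta}=-\frac12\Bigl(1+s(x)s(y)-\frac{\Delta^2}{E(x)E(y)}\Bigr).\label{eq:dlambda}
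\end{gather}
In particular $\rho_i=\half(1+m_i)$. By~\eqref{eq:tv} and~\eqref{eq:Exy}, $T$ and $ET'$ are bounded by absolute constants.

We split $\Psi$ into three parts $G$, $G_1$ and $G_2$. Define
\begin{align*}
G&=\beta\mu-\frac{\Delta^2}{8\theta}+\frac12\sum_jE_j+\theta\beta\sum_ju_j-\frac\theta2\sum_{i,j}\lambda(\kappa_i,\kappa_j)+\theta\Bigl(\beta^2-\frac{p^2}4\Bigr)\log\delta,\\
\Lambda&=\mu+\theta\sum\nolimits_ju_j+2\theta\beta\log\delta,\\
R(x)&=\half E(x)+\theta\beta u(x)-\theta\sum\nolimits_j\lambda(x,\kappa_j)-\half\theta p\log\delta,\\
K&=\theta^{-1}\br R+\half\sum\nolimits_j\log E_j-\half p,\\
G_1&=-\half\Lambda+aK,\\
G_2&=\frac\theta4\log\delta-\frac a2\br u+\frac{a^2}{2\theta}\bigl(\br{\lambda_0}-B\bigr)+\frac{\theta-a^2}{12\theta}\bigl(\br{\lambda_0}-\log\delta\bigr).
\end{align*}
We have $\lambda_0=\log(E/\delta)$ and $|g(z)|=\theta N/\Delta^2$, so~\eqref{eq:g} gives $\br{\lambda_0}-\log\delta=-\log(\theta N/4)$. Write $\int f\,d\nu=\theta\sum_jf_j+a\br f$. This equals $\half\sum_lf(\zeta_l)$ in the real case and $\sum_jf_j$ in the complex case. Collecting terms, $G+G_1+G_2$ equals
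\[
b\mu-\frac{\Delta^2}{8\theta}-\frac{ap}2-\theta k(p-k)\log\delta+\int\Bigl(\frac{E+a\lambda_0}{2\theta}+bu\Bigr)d\nu-\frac1{2\theta}\iint\lambda\,d\nu\,d\nu-\frac{\theta-a^2}{12\theta}\log\frac{\theta N}4.
\]
Thus $\Psi=G+G_1+G_2$ up to a constant that depends only on $\theta$. Each bracket is a contour integral against $-g'/g$. So all these functions are real-analytic in $\kappa$, even where eigenvalues coincide.

\begin{lemma}[Gradients]\label{lem:grad}
Let
\[
c(x,y)=\frac{\theta\,(1-E[x,y]^2)}{4E(x)E(y)},\qquad\gamma(x)=\frac{-\theta+a\,(s(x)-T(x))}{2E(x)}.
\]
Then $\partial_jm(x)=-q_jE[x,x,\kappa_j]=-2c(x,\kappa_j)$ and $m'(x)=2\sum_jc(x,\kappa_j)$. Moreover
\[
\partial_iG=\half m_i,\qquad\partial_i\partial_jG=\half m'(\kappa_i)\mathbf 1_{i=j}-c(\kappa_i,\kappa_j),\qquad\partial_iG_1=\gamma(\kappa_i).
\]
\end{lemma}
\begin{proof}
First treat $\mu$ and $\Delta$ as free variables. At the solution of~\eqref{eq:z}, formula~\eqref{eq:dlambda} gives
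\begin{align*}
\partial_\mu G&=\beta-\beta-\beta+\beta=0,\\
\Delta\partial_\Delta G&=\tfrac{\Delta^2}{4\theta}-2\theta\beta^2+\tfrac\theta4\bigl(p^2+4\beta^2-\tfrac{\Delta^2}{\theta^2}\bigr)+\theta\bigl(\beta^2-\tfrac{p^2}4\bigr)=0,\\
\partial_\mu R&=-\tfrac s2-\tfrac{\theta\beta}E+\tfrac\theta2\bigl(\tfrac s\theta+\tfrac{2\beta}E\bigr)=0,\\
\Delta\partial_\Delta R&=\tfrac{\Delta^2}{2E}-\theta\beta s+\tfrac\theta2\bigl(p+2\beta s-\tfrac{\Delta^2}{\theta E}\bigr)-\tfrac{\theta p}2=0.
\end{align*}
The equations $\partial_\mu\Lambda=\partial_\Delta\Lambda=0$ are~\eqref{eq:z} itself. So $G$, $R(x)$ and $\Lambda$ may be differentiated in $\kappa$ with $z$ held fixed. By~\eqref{eq:Exy},
\[
E(x)m(x)+\theta\sum\nolimits_jE[x,\kappa_j]=\sum\nolimits_jq_j(x+\kappa_j-2\mu)=x-\mu+2\theta\beta,
\]
which says that $R'=m/2$. Hence $\partial_iG=R'(\kappa_i)=m_i/2$, $\partial_i\Lambda=q_i$ and $\partial_jR(x)=-\half q_jE[x,\kappa_j]$. Differentiating the last identity in $x$ gives $\partial_jm$, and the Hessian of $G$ follows.

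It remains to show that $\partial_iK=(s_i-T_i)/(2E_i)$. By continuity we may assume that the $\kappa_j$ are distinct. Up to a constant, $K=\theta^{-1}\br R-\half\sum_j\log q_j$, where $q_j=\prod_l(\kappa_j-\zeta_l)/\prod_{i\ne j}(\kappa_j-\kappa_i)$. Treat the $\zeta_l$ in this expression as free variables too. The derivative in $\zeta_l$ is $-Y(\zeta_l)/(2\theta)=0$. Therefore
\[
\partial_iK=\frac{m_i}{2\theta}-\frac{T_i}{2E_i}-\frac12\sum_l\frac1{\kappa_i-\zeta_l}+\sum_{j\ne i}\frac1{\kappa_i-\kappa_j}.
\]
Comparing the constant Laurent coefficients at $\kappa_i$ of the two expressions for $Y$ gives
\[
\frac{m_i}\theta+\sum_{j\ne i}\frac1{\kappa_i-\kappa_j}=\frac{s_i}{E_i}+\sum_l\frac1{\kappa_i-\zeta_l}-\sum_{j\ne i}\frac1{\kappa_i-\kappa_j},
\]
and the claim follows.
\end{proof}

The linearisation of~\eqref{eq:pde} at $G$ involves the operator $\cT f(x)=m(x)f(x)+\theta\sum_jf[x,\kappa_j]$.
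\begin{lemma}
For real $x$ and smooth $f$,
\begin{align}
m(x)^2+2\theta\sum\nolimits_jm[x,\kappa_j]&=1,\label{eq:master}\\
\cT(f/E)(x)&=\sum\nolimits_jq_jf[x,\kappa_j],\label{eq:T}\\
\cT\gamma(x)&=\half a\,m'(x),\label{eq:Tgamma}\\
\br{(ET)[x,\cdot]}&=\half\bigl(1+T(x)^2\bigr).\label{eq:ET}
\end{align}
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:master} equals $E^2g^2-\bigl(\sum_j\frac\theta{x-\kappa_j}\bigr)^2-2\theta\sum_j\frac{m_j}{x-\kappa_j}$. This rational function can have poles only at the $\kappa_j$, where the left side is regular. It tends to $1$ at infinity, so it equals $1$.

For~\eqref{eq:T}, sum the identity $\theta\,(f/E)[x,\kappa_j]=q_jf[x,\kappa_j]-q_jE[x,\kappa_j]f(x)/E(x)$ over $j$.

For $f$ analytic near $\reals$ we have $\sum_jq_j\br{f[\kappa_j,\cdot]}=\sum_jq_jf'(\kappa_j)$. Indeed, for $f(y)=1/(\omega-y)$ both sides equal $-g'(\omega)$, and Cauchy's formula gives the general case. With $f=E[x,\cdot]$ this reads $\sum_jq_jT[x,\kappa_j]=\sum_jq_jE[x,\kappa_j,\kappa_j]$. Since $s[x,y]=E[x,x,y]+E[x,y,y]$, we get $\sum_jq_j(s-T)[x,\kappa_j]=m'(x)$. Now~\eqref{eq:Tgamma} follows from~\eqref{eq:T}.

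Finally, $E^2$ is a monic quadratic. The Leibniz rule for divided differences therefore gives
\[
\bigl(E\cdot E[\cdot,y']\bigr)[x,y]=1-E(y')E[x,y,y'],\qquad\bigl(E(y)+E(y')\bigr)E[x,y,y']=1-E[x,y]E[x,y'].
\]
Apply the bracket in $y$ and in $y'$ to the first identity, symmetrise, and use the second. This gives~\eqref{eq:ET}.
\end{proof}

\subsection{The equation for the farthest eigenvalue}
Put $\omega=\mu+\Delta\sinh v$, which is a conformal change of variable on $|\im v|<\pi/2$. Our functions extend analytically, with $u(\omega)=v$ and $E(\omega)=\Delta\cosh v$. By Lemma~\ref{lem:grad}, at fixed $\omega$,
\begin{equation}\label{eq:Q}
\partial_jY(\omega)=Q(\kappa_j),\qquad Q(y)=-\frac\theta{E(y)}\,\frac\partial{\partial\omega}\frac{E(\omega)}{\omega-y}=\frac\theta{(\omega-y)^2}\cdot\frac{1+\sinh u(y)\sinh v}{\cosh u(y)\cosh v}.
\end{equation}
Both sides of the identity $\partial_j\log Y^2=2Q(\kappa_j)/Y$ are rational in $\omega$. Comparing their residues at $z$ gives
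\begin{equation}\label{eq:dz}
\partial_jz=h(\kappa_j),\qquad h(y)=\frac\theta{g(z)E(y)(z-y)},\qquad|h(y)|=\frac{\Delta^2}{NE(y)^2}.
\end{equation}

Let $\cC$ be the boundary of the rectangle $|\im v|\le\pi/4$, $|\re v|\le\arsinh(3W/\Delta)$. It encloses all $u_j$ and $v_l$, and for $p\ge2$ its length is $O(\log W)$. For a fixed function $\varphi$ analytic on the rectangle, $\br{\varphi(u)}=-\frac1{2\pi\ii}\oint_\cC\varphi\,d\log Y$. Let a hat mark differentiation in $\kappa$ at fixed $v$. Differentiating with $\cC$ frozen and integrating by parts, we get
\begin{equation}\label{eq:contour}
\partial_j^{\,l}\br{\varphi(u)}=\frac1{2\pi\ii}\oint_\cC\varphi'(v)\,\hd_j^{\,l}\log Y\,dv\qquad(l=1,2),
\end{equation}
where
\begin{equation}\label{eq:hat}
\hd_j\log Y=\frac{Q(\kappa_j)}Y+\hd_j\omega\,\frac{Y'}Y,\qquad\hd_j\omega=\partial_j\mu+\partial_j\Delta\,\sinh v.
\end{equation}

On $\cC$ put $d=|\omega-\mu|$ and $\cA=\sum_jq_j|\omega-\kappa_j|^{-2}$. On the horizontal sides $|\im\omega|\ge d/\sqrt2$, and on the vertical sides $3W\le d\le4W$. Hence, everywhere on $\cC$,
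\begin{equation}\label{eq:geom}
d\asymp|E(\omega)|\asymp\Delta\cosh(\re v),\qquad d\lesssim W,\qquad|\omega-\kappa_j|\asymp d+E_j.
\end{equation}
We claim that also
\begin{equation}\label{eq:Ybounds}
|Y'/Y|\lesssim d^{-1},\qquad|(Y'/Y)'|\lesssim d^{-2},\qquad|Y|\gtrsim d^2\cA,\qquad|Y|\gtrsim N/\Delta\gtrsim W^{-2/3}.
\end{equation}
On the horizontal sides $|g|\ge|\im g|=|\im\omega|\,\cA$, and on the vertical sides $|(\omega-\mu)g-1|\le\half$. In both cases $|g|\gtrsim d\cA$. As $|g'|\le\cA$ and $|g''|\lesssim\cA/d$, the first three bounds follow. The fourth amounts to $d\,|g(\omega)|\gtrsim\Delta|g(z)|$. On the vertical sides it holds because $\Delta|g(z)|\le1$. On the upper side, integrate the inequality $|g'/g|\le1/\im\omega$, valid in the whole upper half-plane, from $z$ first vertically and then horizontally. This gives $\log|g(z)/g(\omega)|\le|\log(\im\omega/\Delta)|+1$, as required. The lower side follows by conjugation.

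\begin{lemma}\label{lem:small}
If $E_i=\max_jE_j$, then for $l=1,2$,
\[
|\partial_i^{\,l}z|/\Delta+\sup\nolimits_\cC|\hd_i^{\,l}\log Y|\lesssim W^{-l-1/3}.
\]
\end{lemma}
\begin{proof}
We have $E_i\asymp W$. By~\eqref{eq:dz} and Lemma~\ref{lem:z}, $|\partial_iz|\lesssim\Delta W^{-4/3}$. Differentiate $g(z)=\theta\sum_j(\bar z-\kappa_j)E_j^{-3}$, and use $|g(z)|\ge\theta\Delta\sum_jE_j^{-3}$ and $|g(z)|=\theta N/\Delta^2\gtrsim W^{-5/3}$. This gives
\[
|\partial_i\log g(z)|\lesssim|\partial_iz|/\Delta+W^{-3}/|g(z)|\lesssim W^{-4/3}.
\]
The other two factors of $h(\kappa_i)$ have logarithmic derivatives $O(1/W)$. So $|\partial_i^2z|\lesssim\Delta W^{-7/3}$.

It follows that $|\hd_i^{\,l}\omega|\lesssim d\,W^{-l-1/3}$ and $|\partial_iu_i|\lesssim1/W$. From~\eqref{eq:Q} and~\eqref{eq:geom} we then read off
\[
|Q(\kappa_i)|\lesssim W^{-2},\qquad|\partial_\omega Q(\kappa_i)|\lesssim W^{-2}/d,\qquad|\hd_i[Q(\kappa_i)]|\lesssim W^{-3}.
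\]
Now~\eqref{eq:hat} and~\eqref{eq:Ybounds} give the bound for $l=1$. For $l=2$,
\[
\hd_i^2\log Y=\frac{\hd_i[Q(\kappa_i)]}Y-\frac{Q(\kappa_i)}Y\,\hd_i\log Y+\hd_i^2\omega\,\frac{Y'}Y+\hd_i\omega\,\partial_\omega\frac{Q(\kappa_i)}Y+(\hd_i\omega)^2\Bigl(\frac{Y'}Y\Bigr)',
\]
and each term is $O(W^{-7/3})$.
\end{proof}

\begin{lemma}[Residual]\label{lem:residual}
Let $p\ge2$, let $E_i=\max_jE_j$, and suppose that $\kappa_i$ is simple. Then $\partial_i\Psi=\half m_i+O(1/W)$ and $|\cD_i(\Psi)|\le C_1W^{-9/4}$, with $C_1$ absolute.
\end{lemma}
\begin{proof}
Put $x=\kappa_i$ and $\eta=W^{-7/3}\log^2W$. Unless another argument is shown, $E$, $s$, $T$, $m$, $\gamma$ and their derivatives are evaluated at $x$. Define
\[
\cV=m\,\partial_i+\theta\sum_{j\ne i}\frac{\partial_i-\partial_j}{x-\kappa_j}.
\]
If a function $\Phi$ of $\kappa$ satisfies $\partial_j\Phi=f(\kappa_j)$ for all $j$, then
\begin{equation}\label{eq:V}
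\cV\Phi=\cT f(x)-\theta f'(x).
\end{equation}
Lemma~\ref{lem:grad} and~\eqref{eq:master} give $\cD_i(G)=-\half am'-c(x,x)$, while~\eqref{eq:Tgamma} and~\eqref{eq:V} give $\cV G_1=\half am'-\theta\gamma'$. Hence, exactly,
\begin{equation}\label{eq:exact}
\cD_i(\Psi)=-c(x,x)-\theta\gamma'+\partial_i^2G_1+(\gamma+\partial_iG_2)^2+\partial_i^2G_2+\cV G_2.
\end{equation}

\emph{Small terms.} We apply~\eqref{eq:contour} to the four functions
\[
v,\qquad\log(2\cosh v),\qquad\tanh\frac{u_i+v}2,\qquad\varphi_B(v)=\Bigl\langle\log\Bigl(2\cosh\frac{v+u}2\Bigr)\Bigr\rangle,
\]
the last two frozen at the given $\kappa$. All have bounded derivatives on $\cC$; for $\varphi_B$ use~\eqref{eq:tv}. By symmetry of $\lambda$, we have $\partial_jB=2\partial_j\br{\varphi_B(u)}$. Similarly $\partial_i^2B$ is $2\partial_i^2\br{\varphi_B(u)}$ plus a multiple of the double integral over $\cC\times\cC$ of $\sech^2\frac{v+v'}2$, which is bounded, against two factors $\hd_i\log Y$. Lemma~\ref{lem:small} therefore gives
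\[
\partial_iG_2=O(W\eta),\qquad\partial_i^2G_2=O(\eta).
\]
As $\gamma=O(1/W)$, the first assertion follows. Next, at fixed $x$, the derivatives $\partial_i\log E(x)$ and $\partial_iu(x)$ are $O(|\partial_iz|/\Delta)$. Since $ET'$ is bounded, \eqref{eq:contour} for the third function gives $\partial_iT(x)=O(W\eta)$ at fixed $x$. Thus $\partial_i^2G_1=\gamma'+O(\eta)$, and~\eqref{eq:exact} becomes
\begin{equation}\label{eq:approx}
\cD_i(\Psi)=\gamma^2-a\gamma'-c(x,x)+\cV G_2+O(\eta).
\end{equation}

\emph{The action of $\cV$.} By~\eqref{eq:T}, $\cT h(x)=\theta/(z-x)$ and $\cT Q(x)=-\theta\,\partial_\omega\bigl(Y(\omega)/(\omega-x)\bigr)$. Both $h'(x)/\Delta$ and $Q'(x)/Y$ are $O(W^{-7/3})$. So by~\eqref{eq:V},
\[
\cV z=\frac\theta{z-x}+O(\Delta W^{-7/3}),\qquad\cV\log Y(\omega)=\frac\theta{(\omega-x)^2}-\frac\theta{\omega-x}\frac{Y'}Y+O(W^{-7/3}).
\]
The first formula gives $\hat\cV\omega=-\theta(\omega+x-2\mu)/E(x)^2+O(d\,W^{-7/3})$. Hence, on $\cC$,
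\[
\hat\cV\log Y=\frac\theta{(\omega-x)^2}-\frac{\theta E(\omega)^2}{E(x)^2(\omega-x)}\frac{Y'}Y+O(W^{-7/3}).
\]
Insert this into~\eqref{eq:contour}, and put $\psi(\omega)=E(\omega)\varphi'(v)$, so that $\varphi'(v)\,dv=\psi(\omega)E(\omega)^{-2}d\omega$. The first term contributes $\theta(\psi/E^2)'(x)$. In the second write $\psi(\omega)/(\omega-x)=\psi[x,\omega]+\psi(x)/(\omega-x)$. The rational function $g'(\omega)/\bigl((\omega-x)g(\omega)\bigr)$ is $O(\omega^{-2})$ and has all its poles inside the contour. So $\frac1{2\pi\ii}\oint\frac{Y'}Y\frac{d\omega}{\omega-x}=s/E$, and we obtain
\[
\cV\br{\varphi(u)}=\frac\theta{E^2}\Bigl(\br{\psi[x,\cdot]}+\psi'(x)-\frac{3s\,\psi(x)}E\Bigr)+O(\eta).
\]
For $\varphi=v$, $\log(2\cosh v)$ and $2\varphi_B$, the function $\psi(\omega)$ is $E(\omega)$, $\omega-\mu$ and $E(\omega)T(\omega)$ respectively. Using~\eqref{eq:ET}, we find that up to errors $O(\eta)$,
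\begin{align*}
\cV\log\delta&=-\frac\theta{E^2},&\cV\br u&=\frac\theta{E^2}(T-2s),\\
\cV\br{\lambda_0}&=\frac\theta{E^2}(2-3s^2),&\cV B&=\frac\theta{E^2}\Bigl(\frac{1+T^2}2+ET'-2sT\Bigr).
\end{align*}

\emph{Cancellation.} Substituting these into the definition of $G_2$ gives $\cV G_2=-\Xi/E^2+O(\eta)$, where
\[
\Xi=\frac{\theta^2}4+\frac{a\theta}2(T-2s)+a^2\Bigl(\frac{T^2}4+\frac{ET'}2-sT+\frac{5s^2}4-\frac12\Bigr)-\frac\theta4(1-s^2).
\]
On the other hand, the definitions of $\gamma$ and $c$, with $Es'=1-s^2$, give $E^2\bigl(\gamma^2-a\gamma'-c(x,x)\bigr)=\Xi$. By~\eqref{eq:approx}, $\cD_i(\Psi)=O(\eta)=O(W^{-9/4})$.
\end{proof}

\subsection{Behaviour at infinity}
We now display the dimension and the rank as subscripts.
\begin{lemma}\label{lem:infinity}
Fix $p$ and $0\le k\le p-1$. Consider a sequence of vectors with $\kappa_1\ge\dots\ge\kappa_p$ and $\kappa_{k+1}=0$, along which every difference $\kappa_i-\kappa_j$ converges in $[-\infty,\infty]$. Let $J$ be the set of coordinates with finite limits, and let $\kappa^J$ be the vector of these limits. Put $p'=|J|$ and $k'=|J\cap\{1,\dots,k\}|\le p'-1$. Then $H_{p,k}(\kappa)\to H_{p',k'}(\kappa^J)$.
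\end{lemma}
\begin{proof}
In this proof constants may depend on the sequence. Let
\[
L=\half\sum\nolimits_{j\notin J}|\kappa_j|-\theta\sum\log(\kappa_i-\kappa_j),
\]
where the second sum runs over the pairs $i\le k<j$ that are not both in $J$. We show that $F-L\to F_{p',k'}(\kappa^J)$ and $\Psi-L\to\Psi_{p',k'}(\kappa^J)$.

\emph{The limit of $F$.} For $k=0$ there is nothing to prove. Otherwise, by~\eqref{eq:gauss},
\[
e^{F-\frac12\sum_j|\kappa_j|}=\prod_{i\le k<j}(1+\kappa_i-\kappa_j)^{-\theta}\ \Ex\bigl[e^{\tr XX^*}\det(I-XX^*)^{\theta-1};\ \|X\|<1\bigr],
\]
where the $X_{ij}$ are now independent, with densities proportional to $e^{-(1+\kappa_i-\kappa_j)|X_{ij}|^2}$. The entries outside $J\times J$ tend to zero in probability, and the others converge in law. The integrand is almost surely continuous under the limit law, so we need only uniform integrability.

In the complex case the integrand is bounded. In the real case add the columns of $X$ one at a time. Each multiplies the determinant by $1-Z$, where, given the earlier columns, $Z$ is a positive definite quadratic form in a standard Gaussian vector. In polar coordinates $Z$ is a scale mixture of $\chi_k^2$ variables, so its density at $y$ is at most $C_k/y$. Hence the conditional expectation of $(1-Z)^{-3/4}\mathbf 1_{Z<1}$ is bounded in terms of $k$. So $\Ex[\det(I-XX^*)^{-3/4};\|X\|<1]$ is bounded along the sequence, which suffices.

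\emph{The limit of $z$.} If $\mu\to+\infty$ along a subsequence, then $\limsup\sum_js_j\le2k-p$. If $\mu\to-\infty$, then $\liminf\sum_js_j\ge2k+2-p$. Both contradict~\eqref{eq:z}. So $z$ stays in a compact subset of the upper half-plane. Every limit point solves~\eqref{eq:z} for $(p',k',\kappa^J)$, so $z$ converges to that solution.

The sum $G-\half\Lambda+\frac\theta4\log\delta$ is $G$ with $\beta$ replaced by $b$. It can be rearranged as
\begin{multline*}
b\mu-\frac{\Delta^2}{8\theta}+\frac12\sum_jE_j-\theta\sum_{i\le k<j}\log(\delta e^{u_i}+\delta e^{-u_j})\\
-\frac\theta2\sum_{i,j\le k}\log(1+e^{-u_i-u_j})-\frac\theta2\sum_{i,j>k}\log(1+e^{u_i+u_j}).
\end{multline*}
When $\kappa_j\to\pm\infty$, both $E_j$ and $\delta e^{\pm u_j}$ equal $|\kappa_j|\mp\mu+o(1)$. Hence this expression, minus $L$, tends to its counterpart for $(p',k',\kappa^J)$. It remains to show that $K$, $\br u$, $\br{\lambda_0}$ and $B$ tend to theirs.

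\emph{The limit of the brackets.} The function $g$ converges to its counterpart, locally uniformly off the poles. So $p'-1$ of the $\zeta_l$ converge to their counterparts. Divide the indices outside $J$ into maximal clusters $I$ within which differences stay bounded. Let $t\to\pm\infty$ be one eigenvalue of the cluster $I$, and put $y_j=\lim(\kappa_j-t)$ for $j\in I$. Then, locally uniformly off the $y_j$,
\[
t\,g(t+y)\to1\pm\theta\sum\nolimits_{j\in I}\frac1{y-y_j}.
\]
Here the indices in $J$ supply the $1$, and an index $j$ of another cluster contributes $O(1/E_j+1/|t-\kappa_j|)$. By the argument principle, exactly $|I|$ of the $\zeta_l$ stay at bounded distance from $t$, and for these $\sum_{j\in I}\kappa_j-\sum\zeta_l\to\pm\theta|I|$. This accounts for all the $\zeta_l$.

Within a cluster, the differences between values of $u$ tend to zero. Since $u$, $\lambda_0$ and $\lambda$ are Lipschitz in the $u$-variables, the clusters drop out of $\br u$, $\br{\lambda_0}$ and $B$ in the limit. Near a cluster $R'=m/2\to\pm\half$. So the cluster contributes $|I|/2+o(1)$ to $\theta^{-1}\br R$, and this turns the term $-p/2$ of $K$ into $-p'/2$. The rest of the bracket has total mass one and bounded support. For bounded $y$ and $\kappa_j\to\pm\infty$,
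\[
\half\log(E_j/\delta)-\lambda(y,\kappa_j)=\mp\half u(y)+o(1).
\]
These terms turn $\beta$ into $k'+\half-p'/2$. Thus $K$ also tends to its counterpart.
\end{proof}

\subsection{Proofs of the main theorems}\label{app:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta_p$ be the supremum of $|H_{p',k'}|$ over all $p'\le p$, all $0\le k'<p'$ and all arguments. For $p=1$ the function $H$ is constant. For $p\ge2$, take any sequence with $W\to\infty$. After sorting, shifting and passing to a subsequence, Lemma~\ref{lem:infinity} applies with $p'<p$. So
\begin{equation}\label{eq:limsup}
\limsup_{W\to\infty}|H_{p,k}|\le\eta_{p-1}.
\end{equation}
As $H$ is continuous and shift-invariant, every $\eta_p$ is finite. We show that there is an absolute $p_0$ with
\begin{equation}\label{eq:step}
\eta_p\le\eta_{p-1}+5C_1p^{-5/4}\qquad(p\ge p_0).
\end{equation}
Summing over $p$ then proves the theorem.

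Let $\chi(W)=5C_1W^{-5/4}$ and $\epsilon=\pm1$. If $\epsilon H-\chi(W)$ does not attain its supremum, that supremum is at most $\eta_{p-1}$, by~\eqref{eq:limsup}. So~\eqref{eq:step} follows once we show that for $p\ge p_0$ it has no maximum.

Suppose that it has one, at $\kappa_1\ge\dots\ge\kappa_p$. If $\kappa_1=\kappa_2$, replace these two values by $\kappa_1\pm t$ with small $t>0$. By symmetry $H$ changes by order $t^2$, whereas $-\chi(W)$ increases by order $t$. This is impossible, so $\kappa_1$ is simple, and likewise $\kappa_p$. Near this point $W=p+\kappa_1-\kappa_p$ is smooth. Hence
\[
\epsilon\,\partial_1H=\chi',\qquad\epsilon\,\partial_pH=-\chi',\qquad\partial_jH=0\quad(1<j<p),\qquad\epsilon\,\partial_1^2H\le\chi'',\qquad\epsilon\,\partial_p^2H\le\chi''.
\]
Choose $i\in\{1,p\}$ with $E_i=\max_jE_j$. Expand $\epsilon\,\cD_i(\Psi+H)=0$ and use $\chi'<0$ to get
\begin{equation}\label{eq:contra}
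0\le|\cD_i(\Psi)|+\chi''+\chi'^2+\chi'D,\qquad D=\pm\Bigl(2\partial_i\Psi+\sum_{j\ne i}\frac\theta{\kappa_i-\kappa_j}\Bigr),
\end{equation}
with the upper sign for $i=1$ and the lower for $i=p$. The definition of $m$ gives
\[
m_i+\sum_{j\ne i}\frac\theta{\kappa_i-\kappa_j}=q_is_i+E_i\sum_{j\ne i}\frac{q_j}{\kappa_i-\kappa_j}.
\]
Here $q_i\le1/p$ and $0<\pm(\kappa_i-\kappa_j)\le2E_i$. By Lemma~\ref{lem:residual}, $D\ge\half-O(1/p)\ge\frac13$ for large $p$. The same lemma bounds the right side of the inequality in~\eqref{eq:contra} by
\[
\bigl(1-\tfrac{25}{12}\bigr)C_1W^{-9/4}+O(W^{-13/4}).
\]
Since $W\ge p$, this is negative for $p\ge p_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
\emph{The corrections are Lipschitz.} We claim that $\sum_j|\partial_j(G_1+G_2)|\lesssim1$. For $G_1$ this holds because $|\gamma|\lesssim1/E$ and $\sum_j1/E_j=1/\theta$. By~\eqref{eq:dz},
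\[
\sum\nolimits_j|\partial_jz|/\Delta=N^{-1}\sum\nolimits_j\Delta E_j^{-2}\le1/(\theta N)\lesssim1,
\]
which deals with $\log\delta$. Each of $\br u$, $\br{\lambda_0}$ and $B$ varies through $z$ and through the points $\kappa_j,\zeta_l$. With the points fixed, the derivatives $\Delta\partial_\mu$ and $\Delta\partial_\Delta$ of $u$, $\lambda_0$ and $\lambda$ are fixed polynomials in the values of $\tanh u$ and $\sech u$; see~\eqref{eq:dlambda}. By~\eqref{eq:tv}, this part of $\partial_j$ is $O(|\partial_jz|/\Delta)$. The other part is $\frac1{2\pi\ii}\oint_\cC\varphi'(v)\,Q(\kappa_j)Y^{-1}dv$, with $\varphi'$ bounded as before. On $\cC$, by~\eqref{eq:geom} and~\eqref{eq:Ybounds},
\[
\sum_j|Q(\kappa_j)|\lesssim\sum_j\frac{q_j}{|\omega-\kappa_j|}\le\cA^{1/2},\qquad|Y|\gtrsim\max(d^2\cA,1/\Delta)\ge d\,(\cA/\Delta)^{1/2}.
\]
Thus $\sum_j|Q(\kappa_j)/Y|\lesssim\Delta^{1/2}/d\lesssim1/\cosh(\re v)$. The integral of this over $\cC$ is $O(1)$, which proves the claim.

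\emph{The bound.} By Lemma~\ref{lem:grad}, for $\xi\in\reals^p$,
\begin{equation}\label{eq:hess}
\xi^T\nabla^2G\,\xi=\sum_{i<j}c(\kappa_i,\kappa_j)(\xi_i-\xi_j)^2,\qquad0<c(\kappa_i,\kappa_j)\le\frac{q_iq_j}{4\theta}.
\end{equation}
If $\|\xi\|_\infty\le1$, this is at most $1/(4\theta)$. Convexity of $F$, Theorem~\ref{thm:main} and the claim now give
\[
\xi\cdot\nabla F(\kappa)\le F(\kappa+\xi)-F(\kappa)\le G(\kappa+\xi)-G(\kappa)+O(1)\le\xi\cdot\nabla G(\kappa)+O(1).
\]
Maximising over $\xi$ gives $\|\nabla F-\nabla G\|_1=O(1)$. This is the required bound, because $\partial_iF+\half=\partial_iM/M$ and $\partial_iG+\half=\rho_i$.

\emph{Invertibility.} By~\eqref{eq:hess}, $G$ is convex, and strictly so transversally to constant shifts. Shifting $\kappa$ by $t$ adds $\beta t$ to $G$, and $|m_i|<1$. So $\nabla G$ is injective modulo shifts and takes values in $\Pi=\{y\in(-\half,\half)^p:\sum_jy_j=\beta\}$. For fixed $p$, Lemma~\ref{lem:z} shows that $G$ differs from $\beta\mu+\half\sum_jE_j$ by at most a multiple of $\log W$. Moreover $\beta\mu+\half\sum_jE_j\ge\kappa\cdot y'$ for every $y'\in\Pi$. Given $y\in\Pi$, let $y'$ range over a small neighbourhood of $y$ in $\Pi$. We see that $\kappa\cdot y-G(\kappa)\to-\infty$ as $W\to\infty$. So this function has a maximum, at which $\nabla G=y$.
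\end{proof}
\end{document}
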